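\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\newcommand{\WW}{\mathbb W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\smin}{s_{\min}}

\title{\bf Necessary and Sufficient Conditions for Root-$n$ Estimation of
Matrix Exponential Spatial Models with Unknown Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

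\begin{document}
\maketitle

\begin{abstract}
Yang, Do\u{g}an, Ta\c{s}p{\i}nar and Jin (2023) show that an M-estimator of the
heteroskedastic matrix exponential spatial model is consistent and
asymptotically normal. They assume more than four moments, and that the expected
estimating equations have a unique root with a nonsingular Jacobian. We replace
these identification assumptions by conditions that are necessary and sufficient
for the existence of any uniformly root-$n$ consistent estimator. We construct one
estimator that is asymptotically normal, with consistent standard errors,
whenever these conditions hold and fourth moments are bounded. Moments of order
$2+\varrho$ suffice when identification has the usual strength. The estimator is
also valid under the assumptions made for the M-estimator, and is then at least
as efficient. For sparse nonnegative weights, our conditions hold almost surely
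if one relevant regressor varies independently across units. Examples show that
they can hold when the M-estimating equations have an inconsistent root, or no
root-$n$ consistent root at all.
\end{abstract}

\section{Introduction and motivation}

The matrix exponential spatial specification (MESS) of \citet{LP} describes
cross-sectional dependence through exponentials of spatial weights matrices.
When the error variances differ across units in an unknown way, its quasi
maximum likelihood score can be biased. \citet{DJL} address this with a robust
generalized method of moments estimator (RGMME), which uses the zero-diagonal
quadratic moments of \citet{LL} and \citet{KP10}. \citet{YDTJ} adjust the score
instead. Their Theorems 4.1--4.3 give the consistency and asymptotic normality
of the resulting M-estimator (ME), and a consistent estimator of its covariance
matrix.

These results assume that a particular set of estimating equations identifies
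the parameter. Such an assumption involves the $n$ unknown variances, and when it
fails one cannot tell whether the fault lies with the equations or with the
model. In this paper, we determine when root-$n$ estimation is possible and give
an estimator that works in all such cases. First, we show that a uniformly
root-$n$ consistent estimator exists if and only if two conditions on the
weights, the regressors and the parameter space hold (Theorem~\ref{t3}). Second,
our estimator is consistent and asymptotically normal under either these
conditions or those of \citet{YDTJ}. In the latter case it needs $2+\varrho$
rather than $4+\varrho$ moments, and its asymptotic covariance matrix is no
larger than that of the ME (Theorems~\ref{t1} and \ref{t2}). Third, we verify
the conditions from primitive assumptions when the weights are nonnegative
(Theorem~\ref{t4}).

Identification has been studied in several related settings. \citet{Mar} gives
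necessary and sufficient conditions for identification from the mean in network
autoregressions at a fixed sample size, and also treats homoskedastic
covariances. \citet{KuP} give sufficient conditions based on linear and
quadratic moments in spatial panels. \citet{JL} show that a singular Jacobian can
lead to $n^{1/4}$ rates in the MESS with Durbin regressors. We are not aware of
an earlier characterization of root-$n$ estimability for the MESS with unknown
heteroskedasticity.

Our construction draws on several known ideas. Tests between convex hypotheses
can be derived from closest points \citep{GJN}, and \citet{JN} apply this
principle to quadratic statistics. Building an estimator from pairwise tests goes
back to \citet{LC} and \citet{Bir}. \citet{DL} show that finitely many
instruments can lose identification that infinitely many retain, and \citet{CF}
regularize the weighting of infinitely many moments. The central limit theorem
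of \citet{KP01} already allows $2+\varrho$ moments for zero-diagonal forms. We add
two ingredients. One is a family of moments that separates two parameter values
simultaneously for all variance profiles. The other is a way of weighting
pairwise tests that avoids the loss from a union bound over a growing grid. This
is what makes the sufficient conditions match the necessary ones.

Section~\ref{s2} specifies the model, and Section~\ref{s3} introduces the
identification conditions. Section~\ref{s4} contains the estimator and the main
theorems. Section~\ref{s5} treats nonnegative weights and gives examples, and
Section~\ref{s6} concludes. All proofs are in the appendix.

\section{Model specification}\label{s2}

The MESS(1,1) model is
\begin{equation}\label{model}
e^{\lambda_0W}Y=X\beta_0+U,\qquad e^{\rho_0M}U=V,
\end{equation}
where $Y$ is the $n\times1$ outcome, $X$ is an $n\times k$ regressor matrix with
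$k$ fixed, $W$ and $M$ are $n\times n$ weights matrices, and
$V=(v_1,\dots,v_n)'$. Let $\zeta=(\lambda,\rho)'$, $\gamma=(\beta',\zeta')'$ and
$p=k+2$, and define
\[
G(\zeta)=e^{\rho M}e^{\lambda W},\quad \mu(\gamma)=e^{-\lambda W}X\beta,\quad
V(\gamma)=G(\zeta)\{Y-\mu(\gamma)\},\quad \WW(\rho)=e^{\rho M}We^{-\rho M}.
\]
For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum
norm. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius
norm, $\|\cdot\|_{rc}$ the larger of the row sum and column sum norms, and
$\smin$ the smallest singular value. We put $\off(A)=A-\Diag(A)$. The letters $c$
and $C$ denote positive constants that do not depend on $n$, and w.p.a.1 means
with probability approaching one.

\begin{assumption}\label{a1}
For each $n$, the $v_i$ are independent with mean zero and variances
$\sigma_i^2$, and $\sup_{n,i}\E|v_i|^{2+\varrho}<\infty$ for some
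$\varrho\in(0,2]$.
\end{assumption}

\begin{assumption}\label{a2}
$W$, $M$ and $X$ are nonstochastic. $W$ and $M$ have zero diagonals, and
$\|W\|_{rc}+\|M\|_{rc}\le C$. The elements of $X$ are uniformly bounded, and
$\smin(X'X/n)\ge c$ for large $n$.
\end{assumption}

\begin{assumption}\label{a3}
The parameter space is $\Gamma=\cB\times\Delta$, where
$\Delta=[-\bar c,\bar c]^2$ with $\bar c>0$, and $\cB$ is a product of $k$ closed
intervals of positive, possibly infinite, length. The true value
$\gamma_0\in\Gamma$ may depend on $n$ but stays bounded.
\end{assumption}

These assumptions follow from Assumptions 2--5 of \citet{YDTJ}, where
$\cB=\mathbb R^k$. We write $\Sigma_0=\Diag(\sigma_1^2,\dots,\sigma_n^2)$. For a
positive integer $b$, $\cS_b$ is the set of $n\times n$ diagonal matrices with
diagonal elements in $[1/b,b]$. The statement $\Sigma_0\in\cS_b$ always refers to
a $b$ that does not depend on $n$. Our estimator requires no knowledge of $b$ or
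$\varrho$.

\section{Identification conditions}\label{s3}

\subsection{Conditions for the M-estimator}

The ME solves $S^*(\gamma)=0$, where
\[
S^*(\gamma)=\begin{pmatrix}
X'e^{\rho M'}V(\gamma)\\
-Y'G(\zeta)'\off\{\WW(\rho)\}V(\gamma)\\
-V(\gamma)'MV(\gamma)
\end{pmatrix}.
\]
The first block is solved by
$\hat\beta_M(\zeta)=(X'e^{\rho M'}e^{\rho M}X)^{-1}X'e^{\rho M'}G(\zeta)Y$. Let
$\bar\beta(\zeta)=\E\hat\beta_M(\zeta)$, and let $\bar S^{c*}(\zeta)$ consist of
the last two elements of $\E S^*(\bar\beta(\zeta),\zeta)$. Put
$\Psi=-n^{-1}\E\,\partial S^*(\gamma_0)/\partial\gamma'$ and
$\Omega_M=n^{-1}\Var S^*(\gamma_0)$. \citet{YDTJ} obtain the asymptotic covariance
matrix $\Psi^{-1}\Omega_M\Psi^{-1\prime}$ under a global and a local
condition.\footnote{These are their Assumption 6 and the condition on $\Psi$ in
their Theorem 4.2. We make explicit the uniformity in $n$ and the factor $1/n$,
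which is used in their Appendix C.}
\begin{itemize}
\item[(G$_M$)] For every $\delta>0$,
$\liminf_n\inf\{n^{-1}|\bar S^{c*}(\zeta)|:\zeta\in\Delta,\ |\zeta-\zeta_0|\ge\delta\}>0$.
\item[(L$_M$)] $\liminf_n\smin(\Psi)>0$.
\end{itemize}

\subsection{Conditions on the model}

Suppose that the data are generated with parameter $\gamma_*$ and error
covariance $\Sigma$. Then $V(\gamma)$ has mean $m$ and covariance $A\Sigma A'$,
where
\[
m=m(\gamma,\gamma_*)=G(\zeta)\{\mu(\gamma_*)-\mu(\gamma)\},\qquad
A=A(\gamma,\gamma_*)=G(\zeta)G(\zeta_*)^{-1}.
\]
If $\gamma$ were the true value, the mean would be zero and the covariance
diagonal. We measure the departure from this at the least favorable variances.
For $\gamma,\gamma_*\in\mathbb R^p$, let $P_b(\gamma,\gamma_*)$ be the element of
smallest Frobenius norm in the compact convex set
$\{\off(A\Sigma A'):\Sigma\in\cS_b\}$, and define
\begin{equation}\label{dist}
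d_b(\gamma,\gamma_*)=\bigl\{|m(\gamma,\gamma_*)|^2+\|P_b(\gamma,\gamma_*)\|_F^2\bigr\}^{1/2}.
\end{equation}
Computing $P_b$ is a least squares problem with box constraints. For a direction
$u=(u_\beta',u_\lambda,u_\rho)'$, put
$a_u=e^{\rho M}(u_\lambda WX\beta-Xu_\beta)$ and
$B_u=u_\lambda\WW(\rho)+u_\rho M$. The infinitesimal version of \eqref{dist} is
\[
\kappa_b(\gamma)=\min_{|u|=1,\ \Sigma\in\cS_b}
n^{-1/2}\bigl\{|a_u|^2+\|\off(B_u\Sigma+\Sigma B_u')\|_F^2\bigr\}^{1/2}.
\]
Neither $d_b$ nor $\kappa_b$ involves an estimator or the true variances. Our
conditions are the following.
\begin{itemize}
\item[(G$_b$)] For every $\delta>0$,
$\inf\{d_b(\gamma,\gamma_0):\gamma\in\Gamma,\ |\gamma-\gamma_0|\ge\delta\}\to\infty$.
\item[(L$_b$)] $\liminf_n\kappa_b(\gamma_0)>0$.
\end{itemize}
The divergence in (G$_b$) can be arbitrarily slow. We write (G$_b^+$) for the
stronger condition that, for every $\delta>0$, the infimum is at least
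$c_\delta\sqrt n$ for some $c_\delta>0$ and all large $n$. This is the scale at
which identification conditions such as (G$_M$) are usually imposed.

\section{Least favorable moment estimation approach}\label{s4}

\subsection{The estimator}

To a triple $(\gamma,\gamma_*,b)$ we attach $m=m(\gamma,\gamma_*)$,
$P=P_b(\gamma,\gamma_*)$, $f=(I-P)m$, and the moment function
\begin{equation}\label{q}
q(\theta;\gamma,\gamma_*,b)=f'V(\theta)+V(\theta)'PV(\theta),\qquad \theta\in\mathbb R^p.
\end{equation}
Because $P$ has a zero diagonal, \eqref{q} has mean zero at the true $\theta$,
whatever the triple and the variances. If the true value is $\gamma_*$, its mean
at $\theta=\gamma$ is at least $d_b(\gamma,\gamma_*)^2$ for every
$\Sigma_0\in\cS_b$ (Lemma~\ref{l1}).

Fix an enumeration $(\gamma_j,\gamma_{*j},b_j)$, $j\ge p+3$, of
$\mathbb Q^p\times\mathbb Q^p\times\{1,2,\dots\}$, and any integers $J_n\ge p+2$
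with $J_n\to\infty$. We define a $J_n\times1$ vector $g(\gamma)$. Its first $p+2$
elements are
\[
n^{-1}S^*(\gamma),\qquad n^{-1}(e^{\rho M}WX\beta)'V(\gamma),\qquad
n^{-1}V(\gamma)'\off\{\WW(\rho)\}V(\gamma),
\]
so they contain the moments of both the ME and the RGMME. The others are
\[
g_j(\gamma)=\frac{q(\gamma;\gamma_j,\gamma_{*j},b_j)}{nj^2N_j},\qquad p+3\le j\le J_n,
\]
where $N_j=|f|_\infty+\|P\|_{rc}$ is computed from the $j$th triple and $0/0=0$.
Since $G(\zeta)Y=V(\gamma)+e^{\rho M}X\beta$, every element can be written as
\begin{equation}\label{gj}
g_j(\gamma)=n^{-1}\{h_j(\gamma)'V(\gamma)+V(\gamma)'H_j(\gamma)V(\gamma)\},
\end{equation}
where $h_j$ and $H_j$ are nonstochastic and $H_j$ is symmetric with a zero
diagonal. We write $\partial g$ for the Jacobian of $g$.

Under (G$_b$) alone, $g$ can have several approximate roots that $|g|$ does not
distinguish. The algorithm compares them by pairwise tests. It gives appreciable
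weight only to approximate roots at which the Jacobian is well conditioned.

\begin{algorithm}[Estimation of \eqref{model}]\label{alg}\hfill
\begin{enumerate}
\item Let $\cG$ be the set of $\gamma\in\Gamma\cap n^{-1/2}\mathbb Z^p$ with
$|\beta|\le1+\max_{\zeta\in\Delta}|\hat\beta_M(\zeta)|$.
\item With $1/0=\infty$, compute
\begin{align*}
\ell(\gamma)&=\min\bigl\{\sqrt n,\ 1+\sqrt n\,|g(\gamma)|+1/\smin(\partial g(\gamma))\bigr\},\\
T_b(\gamma,\gamma_*)&=\frac{q(\gamma;\gamma,\gamma_*,b)}{1+d_b(\gamma,\gamma_*)},\qquad
\Pi(\gamma)=\sum_{\gamma_*\in\cG}\sum_{b=1}^n\frac{|T_b(\gamma,\gamma_*)|}{b^3\,\ell(\gamma_*)^{3p+1}}.
\end{align*}
\item Let $\tilde\gamma$ minimize
$Q(\gamma)=\sqrt n\,|g(\gamma)|+\min\{\ln n,\ \ell(\gamma)+\Pi(\gamma)\}$ over
$\cG$. Break ties lexicographically, and use a fixed point of $\Gamma$ if $\cG$
is empty.
\item Let $\hat D=\partial g(\tilde\gamma)$, and let $\hat\Sigma$ be the diagonal
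matrix of the squared elements of $V(\tilde\gamma)$. With $h_j$ and $H_j$
evaluated at $\tilde\gamma$, set
\begin{gather*}
\hat\Omega_{jl}=n^{-1}\{h_j'\hat\Sigma h_l+2\tr(\hat\Sigma H_j\hat\Sigma H_l)\},\qquad
\hat\Phi=(\hat\Omega+I/\ln n)^{-1},\\
\hat K=(\hat D'\hat\Phi\hat D)^{-1}\hat D'\hat\Phi .
\end{gather*}
\item Return $\hat\gamma=\tilde\gamma-\hat Kg(\tilde\gamma)$ and
$\hat\Xi=\hat K\hat\Omega\hat K'$. If $\hat D$ has rank below $p$ or
$|\hat Kg(\tilde\gamma)|>n^{-1/4}$, return $\hat\gamma=\tilde\gamma$ and
$\hat\Xi=I$ instead.
\end{enumerate}
\end{algorithm}

\subsection{Large sample properties}

\begin{assumption}\label{a4}
Either $\Sigma_0\in\cS_b$ and \textup{(L$_b$)} hold for some $b$, or
\textup{(L$_M$)} holds.
\end{assumption}

\begin{assumption}\label{a5}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $\Sigma_0\in\cS_b$ and \textup{(G$_b$)} hold for some $b$,
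Assumption~\ref{a4} holds, and $\varrho=2$;
\item[(b)] $\Sigma_0\in\cS_b$ and \textup{(G$_b^+$)} hold for some $b$;
\item[(c)] \textup{(G$_M$)} holds.
\end{enumerate}
\end{assumption}

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a5},
$\hat\gamma-\gamma_0\xrightarrow{p}0$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{b1}.
\end{proof}

Define $D=\E\,\partial g(\gamma_0)$, $\Omega=n\Var g(\gamma_0)$,
$\Phi=(\Omega+I/\ln n)^{-1}$, $K=(D'\Phi D)^{-1}D'\Phi$ and $\Xi=K\Omega K'$.
Inequalities between symmetric matrices refer to the positive semidefinite
order.

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a5}, the following statements hold.
\begin{enumerate}
\item[(a)] $\Xi=O(1)$, and
$\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,\lim\Xi)$ along every subsequence
on which $\Xi$ converges.
\item[(b)] $\hat\Xi-\Xi=o_p(1)$. If $\Sigma_0\in\cS_b$ for some $b$, then
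$\liminf_n\smin(\Xi)>0$ and
\begin{equation}\label{clt}
\sqrt n\,\hat\Xi^{-1/2}(\hat\gamma-\gamma_0)\xrightarrow{d}N(0,I_p).
\end{equation}
\item[(c)] $\Xi\le K_0\Omega K_0'+K_0K_0'/\ln n$ for every $K_0$ with $K_0D=I_p$.
In particular, under \textup{(L$_M$)},
\[
\Xi\le\Psi^{-1}\Omega_M\Psi^{-1\prime}+o(1)I_p .
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{b2}.
\end{proof}

Part (c) applies to any competitor with an expansion
$-\sqrt nK_0g(\gamma_0)+o_p(1)$, where $K_0D=I_p$ and $\|K_0\|=O(1)$. It therefore
also covers the RGMME under its usual rank conditions.

The next theorem shows that (G$_b$) and (L$_b$) cannot be weakened, whatever
estimator is used. Fix $W$, $M$, $X$ and $\Gamma$. A \emph{design} consists of a
bounded sequence $\gamma_0\in\Gamma$ and error distributions that satisfy
Assumption~\ref{a1} with $\varrho=2$ and have $\Sigma_0\in\cS_b$ for some $b$.
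Because $\gamma_0$ and $\Sigma_0$ may vary with $n$, root-$n$ consistency in every
Gaussian design is the same as uniform root-$n$ consistency over bounded subsets
of $\Gamma$ and over each $\cS_b$.

\begin{thm}\label{t3}
Under Assumptions \ref{a2} and \ref{a3}, the following statements are
equivalent.
\begin{enumerate}
\item[(i)] Some estimator $\check\gamma$ satisfies
$\sqrt n(\check\gamma-\gamma_0)=O_p(1)$ in every design with Gaussian errors.
\item[(ii)] \textup{(G$_b$)} and \textup{(L$_b$)} hold for every $b$ and every
bounded sequence $\gamma_0\in\Gamma$.
\item[(iii)] In every design, the estimator of Algorithm~\ref{alg} satisfies
$\sqrt n(\hat\gamma-\gamma_0)=O_p(1)$ and \eqref{clt}.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{b3}.
\end{proof}

\section{Primitive conditions and examples}\label{s5}

\subsection{Nonnegative weights}

Call a weights matrix $N$ \emph{regular} if its elements are nonnegative and
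$\liminf_n\|N\|_F^2/n>0$. Row-normalized contiguity and nearest neighbor
matrices with a bounded number of neighbors are regular.

\begin{thm}\label{t4}
Let Assumptions \ref{a2} and \ref{a3} hold.
\begin{enumerate}
\item[(a)] Suppose that $M$ is regular and that, for large $n$,
\begin{equation}\label{mean}
\min_{\beta\in\mathbb R^k}|e^{tW}X\beta_0-X\beta|\ge c\sqrt n\,|t|
\quad\text{for all }|t|\le2\bar c .
\end{equation}
Then \textup{(G$_b^+$)} and \textup{(L$_b$)} hold for every $b$.
\item[(b)] Suppose that $W$ is regular. Let one column of $X$, whose coefficient
is bounded away from zero, be drawn with independent elements whose variances
are bounded away from zero. Let the other columns be fixed, and let the bounds on
$X$ in Assumption~\ref{a2} hold almost surely with nonrandom constants. Then
\eqref{mean} holds almost surely.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{c1}.
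\end{proof}

Thus, with regular weights and one such regressor drawn independently of $V$,
\eqref{clt} holds for almost every realization of the regressors. It then
requires only $2+\varrho$ moments and $\Sigma_0\in\cS_b$, and no identification
or rank condition remains to be assumed.

\subsection{Three examples}

Each example satisfies our conditions and violates those for the ME. The claims
are proved in Appendix~\ref{c2}.

\begin{example}[An inconsistent root]\label{e1}
Let $W=M=I_{n/3}\otimes C_3$, where $C_3$ is a $3\times3$ cyclic permutation
matrix. Let $X$ be one column of independent symmetric signs, independent of
$V\sim N(0,I)$. Take $\beta_0=1$, $\zeta_0=0$, $\cB=\mathbb R$ and $\bar c=2$.
Theorem~\ref{t4} applies, but w.p.a.1 the equation $S^*(\gamma)=0$ has a root
with $\beta=0$ and $\rho\in(-1.9,-1.8)$.
\end{example}

\begin{example}[No root-$n$ consistent root]\label{e2}
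The units form disjoint pairs, equally divided among four types. Within a pair,
$(W_{12},W_{21},M_{12},M_{21})$ equals $(1,1,0,0)$, $(0,0,1,1)$, $(2,0,0,1)$ or
$(0,1,2,0)$. Let $X$ be a column of ones and $\cB=\mathbb R$. The statements of
Theorem~\ref{t3} hold. Now let $\gamma_0=0$, and let the errors be Gaussian with
variance $6$ for the first unit in pairs of the last two types and variance $1$
otherwise. Then no sequence of roots of $S^*(\gamma)=0$ is root-$n$ consistent.
\end{example}

\begin{example}[Slow global separation]\label{e3}
The units form disjoint pairs of three types, with
$(W_{12},W_{21},M_{12},M_{21})$ equal to $(1,-1,0,0)$, $(0,0,1,1)$ or
$(1,1,0,0)$. The first two types are equally frequent, and there are $r_n=o(n)$
pairs of the third. Let $X$ be a column of ones, $\cB=[1,2]$ and $\bar c=4$. Both
(G$_M$) and (G$_b^+$) fail at $\lambda_0=-\pi$. The statements of
Theorem~\ref{t3} hold if and only if $r_n\to\infty$, however slowly.
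\end{example}

\section{Conclusion and outlook}\label{s6}

Uniform root-$n$ estimation of the heteroskedastic MESS(1,1) is possible exactly
when (G$_b$) and (L$_b$) hold for all $b$ throughout the parameter space. Whenever
it is possible, Algorithm~\ref{alg} delivers standard normal inference, and it
loses no efficiency relative to the ME.

Some questions remain open. We use four moments when the global separation is
weaker than $\sqrt n$, and we do not know whether $2+\varrho$ would be enough
there. We do not characterize estimation at slower rates, and we do not claim
the efficiency that would be attainable if $\Sigma_0$ were known. Finally, the
grid in Algorithm~\ref{alg} has order $n^{p/2}$ points, so a cheaper first step
would be needed in applications with many regressors.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Useful lemmas}

Throughout, $\cK\subset\mathbb R^p$ is a fixed compact cube that contains the
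unit ball around $\gamma_0$ and the points $(\bar\beta(\zeta),\zeta)$,
$\zeta\in\Delta$, for all large $n$. Constants may depend on $\cK$, and $C_b$ may
also depend on $b$. For pairs of a vector and a symmetric matrix, we use the inner
product $\langle(h,H),(\tilde h,\tilde H)\rangle=h'\tilde h+\tr(H\tilde H)$ and
write $|\cdot|$ for its norm. Define
\[
R(\gamma,\gamma_*,\Sigma)=\bigl(m,\off(A\Sigma A')\bigr),\qquad
\dot R(\gamma,u,\Sigma)=\bigl(a_u,\off(B_u\Sigma+\Sigma B_u')\bigr).
\]
Then $d_b=\min_{\Sigma\in\cS_b}|R|$, and $\dot R$ is linear in $u$. Let
$\nu=\varrho/(2+\varrho)$ and $\bar g=\E g$.

\begin{lemma}\label{l1}
The following hold uniformly in $\gamma,\gamma_*\in\cK$, $\Sigma\in\cS_b$ and
$|u|\le2$.
\begin{enumerate}
\item[(a)] $m$, $A$ and their partial derivatives of any fixed order are bounded
in $|\cdot|_\infty$ and $\|\cdot\|_{rc}$, respectively. Moreover,
$\|A^{-1}\|\le C$, $|m|_\infty+\|A-I\|_{rc}\le C|\gamma-\gamma_*|$ and
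$\|P_b\|_{rc}\le Cb|\gamma-\gamma_*|$.
\item[(b)] $R$ and $d_b$ are Lipschitz in $(\gamma,\gamma_*)$, and $\dot R$ is
Lipschitz in $(\gamma,u)$, with constant $C_b\sqrt n$. Also,
\[
|R(\gamma,\gamma_*,\Sigma)-\dot R(\gamma_*,\gamma-\gamma_*,\Sigma)|\le C_b\sqrt n\,|\gamma-\gamma_*|^2 .
\]
\item[(c)] If the data are generated with $(\gamma_*,\Sigma)$, then
\[
\E q(\gamma;\gamma,\gamma_*,b)=\langle(m,P_b),R(\gamma,\gamma_*,\Sigma)\rangle\ge d_b(\gamma,\gamma_*)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_{rc}$ is submultiplicative and dominates $\|\cdot\|$, and
$\|e^{tN}\|_{rc}\le e^{|t|\|N\|_{rc}}$. This gives the boundedness claims in (a).
The other claims in (a) follow from $m(\gamma,\gamma)=0$, $A(\gamma,\gamma)=I$
and $\off(A\Sigma A')=\off(A\Sigma A'-\Sigma)$.

At $\gamma=\gamma_*$, the derivatives of $m$ and $A$ with respect to $\gamma$ in
the direction $u$ are $a_u$ and $B_u$. Taylor's theorem, with
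$|h|\le\sqrt n|h|_\infty$ and $\|H\|_F\le\sqrt n\|H\|_{rc}$, gives (b).

For (c), write $P=P_b$. The mean is
$m'(I-P)m+m'Pm+\tr(PA\Sigma A')=|m|^2+\tr\{P\off(A\Sigma A')\}$. Since $P$ is the
projection of zero onto a convex set that contains $\off(A\Sigma A')$, the trace
is at least $\|P\|_F^2$.
\end{proof}

\begin{lemma}\label{l2}
Let $Z=h'V+V'HV$, where $h$ and $H$ are nonstochastic and $H$ is symmetric. Put
$L=|h|_\infty+\|H\|_{rc}$.
\begin{enumerate}
\item[(a)] If $\Diag(H)=0$, then $\E Z=0$ and
$\Var Z=h'\Sigma_0h+2\tr(\Sigma_0H\Sigma_0H)$. If $\varrho=2$, then
$\Var Z\le C(|h|^2+\|H\|_F^2)$ for every $H$.
\item[(b)] $\E|Z-\E Z|\le CLn^{1-\nu}$. If $\Diag(H)=0$, the same bound holds when
$V$ is replaced by $(v_1^2,\dots,v_n^2)'$.
\item[(c)] If $\Diag(H)=0$, $L=O(\ln n)$ and $n^{-1}\Var Z\to s^2<\infty$, then
$Z/\sqrt n\xrightarrow{d}N(0,s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
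(a) The variables $v_i$ and $v_iv_l$, $l<i$, are centered and pairwise
uncorrelated. If $\varrho=2$, the diagonal part $\sum_iH_{ii}v_i^2$ has variance
at most $C\sum_iH_{ii}^2$.

(b) Let $r=1+\varrho/2\in(1,2]$, so that $1/r=1-\nu$. For martingale differences
$\xi_i$, the square function inequality \citep{Bur} gives
$\E|\sum_i\xi_i|^r\le C\sum_i\E|\xi_i|^r$. Put $w_i=v_i^2-\sigma_i^2$. For the
first claim, apply the inequality to $\sum_iH_{ii}w_i$, and note that the rest of
$Z$ has standard deviation at most $CL\sqrt n$ by (a). For the second, the
centered form equals
\[
\sum_iw_i\Bigl(h_i+2\sum_{l<i}H_{il}v_l^2+2\sum_{l>i}H_{il}\sigma_l^2\Bigr).
\]
Its terms are martingale differences with $r$th absolute moments at most $CL^r$,
by independence and Minkowski's inequality.

(c) We use Lindeberg's replacement method, as in \citet{Rot}. Replace the $v_i$
one at a time by independent Gaussian variables with the same means and
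variances. Let $\varrho'=\min(\varrho,1)$. At each step, $Z$ is affine in the
variable being replaced. The intercept and slope are independent of that
variable, and the slope has $(2+\varrho')$th absolute moment at most
$CL^{2+\varrho'}$. Since
$|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\varrho'}$, the characteristic
function of $Z/\sqrt n$ at a fixed $t$ changes in total by
$O\{n(L/\sqrt n)^{2+\varrho'}\}=o(1)$.

In the Gaussian case, diagonalizing the traceless matrix
$\Sigma_0^{1/2}H\Sigma_0^{1/2}$ gives
$Z/\sqrt n=\sum_i\{\alpha_iz_i+\omega_i(z_i^2-1)\}$ with independent standard
normal $z_i$. Here $\sum_i(\alpha_i^2+2\omega_i^2)\to s^2$ and
$\max_i|\omega_i|\le CL/\sqrt n\to0$. The log characteristic function of the
$i$th term is
\[
-\mathrm it\omega_i-\tfrac12\ln(1-2\mathrm it\omega_i)-\frac{t^2\alpha_i^2}{2(1-2\mathrm it\omega_i)}
=-\tfrac12t^2(\alpha_i^2+2\omega_i^2)\{1+O(|\omega_i|)\}.
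\]
Summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{l3}
We have $\bar g(\gamma_0)=0$ and $\tr\Omega=O(1)$, and the first two derivatives
of $\bar g$ are bounded on $\cK$ uniformly in $n$. Moreover,
\begin{gather}
e_n:=\sup_{\cK}\bigl(|g-\bar g|+\|\partial g-\partial\bar g\|\bigr)=O_p(n^{-\nu}),\label{unif}\\
n(Du)_j=\bigl\langle(h_j(\gamma_0),H_j(\gamma_0)),\dot R(\gamma_0,u,\Sigma_0)\bigr\rangle .\label{jac}
\end{gather}
For $\gamma\in\cK$, we have
$\|\partial g(\gamma)-D\|\le e_n+C|\gamma-\gamma_0|$ and
\begin{equation}\label{exp}
|g(\gamma)-g(\gamma_0)-D(\gamma-\gamma_0)|\le(e_n+C|\gamma-\gamma_0|)\,|\gamma-\gamma_0| .
\end{equation}
\end{lemma}

\begin{proof}
By construction, $h_j$, $H_j$ and their derivatives of any fixed order are at
most $Cj^{-2}$ on $\cK$, in $|\cdot|_\infty$ and $\|\cdot\|_{rc}$.
Lemma~\ref{l2}(a) then gives the first two claims.

Substitute $V(\gamma)=m(\gamma,\gamma_0)+A(\gamma,\gamma_0)V$ in \eqref{gj}. By
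Lemma~\ref{l1}(a), each partial derivative of $ng_j$ of order at most $p+1$ has
the form $\alpha+h'V+V'HV$ with $|\alpha|/n+|h|_\infty+\|H\|_{rc}\le Cj^{-2}$.
This bounds the derivatives of $\bar g$. For a smooth function $F$, the
fundamental theorem of calculus, applied in each coordinate, gives
\begin{equation}\label{sob}
\sup_{\cK}|F|\le C\sum_{\iota\in\{0,1\}^p}\int_{\cK}|\partial^\iota F| .
\end{equation}
Apply \eqref{sob} to $g_j-\bar g_j$ and to its first derivatives, take
expectations using Lemma~\ref{l2}(b), and sum over $j$. The result is
$\E e_n\le Cn^{-\nu}$.

With $m=m(\gamma,\gamma_0)$, we have
$n\bar g_j(\gamma)=\langle(h_j(\gamma),H_j(\gamma)),R(\gamma,\gamma_0,\Sigma_0)\rangle+m'H_j(\gamma)m$.
Since $R$ vanishes at $\gamma=\gamma_0$, differentiation gives \eqref{jac}. The
last two bounds follow from the definition of $e_n$ and the bound on the second
derivative of $\bar g$.
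\end{proof}

\begin{lemma}\label{l4}
\textup{(a)} Under Assumption~\ref{a4}, $\liminf_n\smin(D)>0$.
\textup{(b)} Under Assumption~\ref{a5}(b) or \ref{a5}(c), for every $\delta>0$,
\[
\liminf_n\ \inf\{|\bar g(\gamma)|:\gamma\in\Gamma\cap\cK,\ |\gamma-\gamma_0|\ge\delta\}>0 .
\]
\end{lemma}

\begin{proof}
Here $b$ is fixed. Constants may depend on $b$ but not on $\varepsilon$.

(a) Under (L$_M$), it suffices to note that the first $p$ rows of $D$ form
$-\Psi$. Suppose instead that $\Sigma_0\in\cS_b$ and
$\kappa_b(\gamma_0)\ge\kappa>0$, and fix a small $\varepsilon>0$. There is a
finite set of rational pairs, not depending on $n$, with the following property.
For every $n$ and every unit vector $u$, it contains a pair $(\gamma,\gamma_*)$
with $|\gamma_*-\gamma_0|\le\varepsilon$ and
$|\gamma-\gamma_*-\varepsilon u|\le\varepsilon^2$. By Lemma~\ref{l1}(b),
\[
|R(\gamma,\gamma_*,\Sigma)-\varepsilon\dot R(\gamma_0,u,\Sigma)|\le C\varepsilon^2\sqrt n
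\quad\text{for all }\Sigma\in\cS_b .
\]
Hence $d=d_b(\gamma,\gamma_*)$ satisfies
$\varepsilon\sqrt n(\kappa-C\varepsilon)\le d\le C\varepsilon\sqrt n$. Let $j$ be
the index of $(\gamma,\gamma_*,b)$, and let $m$ and $P$ belong to this triple.
Only finitely many indices occur, so $j\le J_n$ for large $n$.
Lemma~\ref{l1}(a) gives $|m'Pa_u|\le C\varepsilon^2n$ and $N_j\le C\varepsilon$.
By \eqref{jac} and Lemma~\ref{l1}(c),
\begin{align*}
nj^2N_j(Du)_j&=\langle(m,P),\dot R(\gamma_0,u,\Sigma_0)\rangle-m'Pa_u\\
&\ge d^2/\varepsilon-C\varepsilon\sqrt n\,d-C\varepsilon^2n
\ \ge\ \varepsilon n(\kappa^2-C\varepsilon).
\end{align*}
For a sufficiently small fixed $\varepsilon$, this bounds $|Du|$ away from zero
uniformly in $u$.

(b) Under Assumption~\ref{a5}(b), fix a finite $\varepsilon$-dense set of
rational points in $\cK\times\cK$. Given $\gamma\in\Gamma\cap\cK$ with
$|\gamma-\gamma_0|\ge\delta$, choose $(\theta,\theta_*)$ in this set within
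$\varepsilon$ of $(\gamma,\gamma_0)$. Let $f$ and $P$ belong to
$(\theta,\theta_*,b)$. With $f$ and $P$ held fixed, $f'm+m'Pm+\tr(PA\Sigma_0A')$
is a $Cn$-Lipschitz function of the two arguments of $m$ and $A$. Parts (b) and
(c) of Lemma~\ref{l1} therefore give, for small $\varepsilon$,
\[
\E q(\gamma;\theta,\theta_*,b)\ge d_b(\theta,\theta_*)^2-C\varepsilon n
\ge n\{(c_\delta-C\varepsilon)^2-C\varepsilon\}\ge nc_\delta^2/2 .
\]
The claim follows because only finitely many indices $j$ occur and their $N_j$
are bounded.

Under Assumption~\ref{a5}(c), suppose that $\bar g(\gamma_n)\to0$ along a
subsequence, with $\gamma_n\in\Gamma\cap\cK$. The first $k$ elements of
$\bar g(\gamma)$ are $n^{-1}X'e^{\rho M'}e^{\rho M}X\{\bar\beta(\zeta)-\beta\}$,
so $\beta_n-\bar\beta(\zeta_n)\to0$. Since $\bar g$ is uniformly Lipschitz,
$n^{-1}\bar S^{c*}(\zeta_n)\to0$, and (G$_M$) gives $\zeta_n-\zeta_0\to0$.
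Finally, $\bar\beta$ is uniformly Lipschitz with $\bar\beta(\zeta_0)=\beta_0$, so
$\gamma_n-\gamma_0\to0$.
\end{proof}

\begin{lemma}\label{l5}
Define $\bar\ell$ as $\ell$ with $\bar g$ in place of $g$, and let
$\cK_n=\cK\cap n^{-1/2}\mathbb Z^p$.
\begin{enumerate}
\item[(a)] For $L\ge1$, at most $CL^{3p}$ points of $\cK_n$ have
$\bar\ell\le L$. Hence $\sum_{\gamma\in\cK_n}\bar\ell(\gamma)^{-3p-1}\le C$.
\item[(b)] If $\varrho=2$, then $\sup_{\cK}\bar\ell/\ell=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $L\ge\sqrt n$, the count holds because $\cK_n$ has at most $Cn^{p/2}$
points. Otherwise, each point counted has $|\bar g|\le L/\sqrt n$ and
$\smin(\partial\bar g)\ge1/L$. For two such points at distance $t$, Taylor's
theorem gives $2L/\sqrt n\ge t/L-C_1t^2$. Thus $t\le1/(2C_1L)$ implies
$t\le4L^2/\sqrt n$. Cover $\cK$ by $CL^p$ cubes of diameter at most $1/(2C_1L)$.
Each contains at most $(4L^2+1)^p$ of the points, which proves the count. Since
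$\bar\ell\ge1$, the bound on the sum follows by splitting it over the sets
$\{2^i\le\bar\ell<2^{i+1}\}$, $i\ge0$.

(b) Put $z=1+\sqrt ne_n$, which is $O_p(1)$ by \eqref{unif} because $\nu=1/2$. If
$\ell(\gamma)\ge\sqrt n/(2z)$, then $\bar\ell(\gamma)\le\sqrt n\le2z\ell(\gamma)$.
Otherwise $\ell(\gamma)=1+\sqrt n|g(\gamma)|+1/s$, where
$s=\smin(\partial g(\gamma))>2z/\sqrt n\ge2e_n$. Then
$\smin(\partial\bar g(\gamma))\ge s/2$, and
$\bar\ell(\gamma)\le z+\sqrt n|g(\gamma)|+2/s\le2z\ell(\gamma)$.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{t1}}\label{b1}

Since $|\hat\gamma-\tilde\gamma|\le n^{-1/4}$, it suffices to treat
$\tilde\gamma$. We have $\max_\zeta|\hat\beta_M(\zeta)|\le C(1+|V|/\sqrt n)$, and
$|V|^2/n\le C$ w.p.a.1 by Lemma~\ref{l2}(b). We can therefore choose $\cK$ so
that $\cG\subset\cK_n$ w.p.a.1. Let $\gamma^\circ$ be a point of
$\Gamma\cap n^{-1/2}\mathbb Z^p$ nearest to $\gamma_0$. It is nonrandom, and
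$|\gamma^\circ-\gamma_0|\le C/\sqrt n$. Since
$\hat\beta_M(\zeta_0)-\beta_0=O_p(n^{-1/2})$, we have $\gamma^\circ\in\cG$
w.p.a.1. We work on these events.

Lemma~\ref{l3} gives $\sqrt n|g(\gamma^\circ)|=O_p(1)$. From
$Q(\tilde\gamma)\le Q(\gamma^\circ)$ we obtain
\begin{equation}\label{small}
|g(\tilde\gamma)|=O_p(\ln n/\sqrt n).
\end{equation}
Under Assumption~\ref{a5}(b) or (c), consistency follows from \eqref{small},
\eqref{unif} and Lemma~\ref{l4}(b). Now let Assumption~\ref{a5}(a) hold with
$b=b_0$. Constants may depend on $b_0$ but not on the summation index $b$.

\medskip\noindent\textbf{Step 1: moments of the test statistics.}
Let $m$, $P$, $f$ and $d=d_b(\gamma,\gamma_*)$ belong to a nonrandom triple with
$\gamma,\gamma_*\in\cK$. By \eqref{dist} and Lemma~\ref{l1}(a),
\[
|m|\le d,\qquad\|P\|_F\le d,\qquad|Pm|+|f|\le Cbd .
\]
Put $m_0=m(\gamma,\gamma_0)$, $A_0=A(\gamma,\gamma_0)$ and
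$O_0=\off(A_0\Sigma_0A_0')$. Substituting $V(\gamma)=m_0+A_0V$ in
$q=q(\gamma;\gamma,\gamma_*,b)$ and using Lemma~\ref{l2}(a) gives
\begin{equation}\label{mv}
\E q=f'm_0+m_0'Pm_0+\tr(PO_0),\qquad
\Var q\le C\bigl(|f+2Pm_0|^2+\|P\|_F^2\bigr).
\end{equation}
If $\gamma=\gamma^\circ$, then $|m_0|+\|O_0\|_F\le C$ by Lemma~\ref{l1}(b). Hence
$\E q^2\le Cb^2d^2$, and
\begin{equation}\label{null}
\E|T_b(\gamma^\circ,\gamma_*)|\le Cb\qquad\text{for all }\gamma_*\in\cK,\ b\ge1 .
\end{equation}
Next take $\gamma_*=\gamma^\circ$ and $b=b_0$. By Lemma~\ref{l1}(b), $(m_0,O_0)$
is within distance $C$ of $(m,O)=R(\gamma,\gamma^\circ,\Sigma_0)$, and
$d\ge d_{b_0}(\gamma,\gamma_0)-C$. With $w=m_0-m$, \eqref{mv} and
Lemma~\ref{l1}(c) give
\[
\E q\ge d^2+(f+2Pm)'w+w'Pw+\tr\{P(O_0-O)\}\ge d^2-Cd,\qquad \Var q\le Cd^2 .
\]
Therefore, uniformly in $\gamma\in\cK$,
\begin{equation}\label{alt}
\E T_{b_0}(\gamma,\gamma^\circ)\ge d_{b_0}(\gamma,\gamma_0)-C,\qquad
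\Var T_{b_0}(\gamma,\gamma^\circ)\le C .
\end{equation}

\medskip\noindent\textbf{Step 2: the criterion at $\gamma^\circ$.}
Lemmas \ref{l3} and \ref{l4}(a) give $\ell(\gamma^\circ)=O_p(1)$. Also,
\[
\Pi(\gamma^\circ)\le\Bigl(\sup_{\cK}\bar\ell/\ell\Bigr)^{3p+1}
\sum_{\gamma_*\in\cK_n}\sum_{b\ge1}\frac{|T_b(\gamma^\circ,\gamma_*)|}{b^3\,\bar\ell(\gamma_*)^{3p+1}} .
\]
The first factor is $O_p(1)$ by Lemma~\ref{l5}(b). The double sum has nonrandom
weights, and its mean is bounded by \eqref{null} and Lemma~\ref{l5}(a). Thus
$Q(\gamma^\circ)=O_p(1)$.

\medskip\noindent\textbf{Step 3: exclusion of distant points.}
Since $Q(\tilde\gamma)=O_p(1)$ and $\ln n\to\infty$, we have
$\ell(\tilde\gamma)+\Pi(\tilde\gamma)=O_p(1)$. It follows that
\begin{equation}\label{tight}
\bar\ell(\tilde\gamma)=O_p(1),\qquad
|T_{b_0}(\tilde\gamma,\gamma^\circ)|\le b_0^3\,\ell(\gamma^\circ)^{3p+1}\Pi(\tilde\gamma)=O_p(1).
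\end{equation}
Fix $\delta>0$ and $L\ge1$. The nonrandom set
$\{\gamma\in\cK_n\cap\Gamma:\bar\ell(\gamma)\le L,\ |\gamma-\gamma_0|\ge\delta\}$
has at most $CL^{3p}$ points. By \eqref{alt}, (G$_{b_0}$) and Chebyshev's
inequality, the probability that one of them has
$|T_{b_0}(\gamma,\gamma^\circ)|\le L$ tends to zero. Hence
\[
\limsup_n\Pr(|\tilde\gamma-\gamma_0|\ge\delta)\le
\limsup_n\Pr\bigl(\bar\ell(\tilde\gamma)>L\text{ or }|T_{b_0}(\tilde\gamma,\gamma^\circ)|>L\bigr).
\]
By \eqref{tight}, the right side tends to zero as $L\to\infty$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{b2}

Call a random quantity \emph{negligible} if it is $O_p(n^{-a})$ for some $a>0$.
It remains so after multiplication by a power of $\ln n$. The consistency of
$\tilde\gamma$, together with \eqref{small}, \eqref{exp} and Lemma~\ref{l4}(a),
gives $|\tilde\gamma-\gamma_0|=O_p(\ln n/\sqrt n)$. By Lemma~\ref{l3},
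$\|\hat D-D\|$ is negligible.

We next show that $\|\hat\Omega-\Omega\|$ is negligible. Put
$\eta=|\tilde\gamma-\gamma_0|+|V(\tilde\gamma)-V|_\infty$. By Lemma~\ref{l1}(a),
$\eta\le C|\tilde\gamma-\gamma_0|(1+|V|_\infty)$. Since
$|V|_\infty=O_p(n^{1/(2+\varrho)})$, $\eta$ is negligible. Let $\Omega^\circ$ be
$\hat\Omega$ computed at $\gamma_0$ in place of $\tilde\gamma$. Parts (a) and (b)
of Lemma~\ref{l2} give $\E\Omega^\circ=\Omega$ and
$\E|\Omega^\circ_{jl}-\Omega_{jl}|\le Cn^{-\nu}(jl)^{-2}$.

Let $\bar H_j$ have elements
$\sup_{\cK}(|H_{j,ii'}|+|\partial H_{j,ii'}|)$. It has a zero diagonal, and
$\|\bar H_j\|_{rc}\le Cj^{-2}$ by \eqref{sob}. When $\eta\le1$, we have
$|\hat\Sigma_{ii}-v_i^2|\le2\eta(1+v_i^2)$, and so
\[
|\hat\Omega_{jl}-\Omega^\circ_{jl}|\le C\eta\Bigl[\frac1{n(jl)^2}\sum_i(1+v_i^2)
+\frac1n\sum_{i\ne i'}\bar H_{j,ii'}\bar H_{l,ii'}(1+v_i^2)(1+v_{i'}^2)\Bigr].
\]
The bracket has mean at most $C(jl)^{-2}$. Summing both bounds over $j$ and $l$
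shows that $\|\hat\Omega-\Omega\|$ is negligible.

Since $\tr\Omega=O(1)$, we have $cI\le\Phi\le(\ln n)I$. Hence $D'\Phi D\ge cI$ and
$\|K\|\le C\ln n$. The matrix $\hat\Omega$ is a Gram matrix, so
$\|\hat\Phi-\Phi\|\le(\ln n)^2\|\hat\Omega-\Omega\|$. It follows that $\hat K$
exists w.p.a.1 and that $\|\hat K-K\|$ is negligible. By \eqref{small}, the
exceptional case in Step 5 of Algorithm~\ref{alg} has probability tending to
zero. Therefore $\hat\Xi-\Xi$ is negligible. Using $KD=I$ and \eqref{exp}, we
obtain
\begin{equation}\label{lin}
\sqrt n(\hat\gamma-\gamma_0)=-\sqrt nKg(\gamma_0)+o_p(1).
\end{equation}

\medskip\noindent\textbf{Proof of (a).}
We have $\Xi\le K\Phi^{-1}K'=(D'\Phi D)^{-1}\le CI$. For a unit vector $u$, write
$nu'Kg(\gamma_0)=h'V+V'HV$, where
$(h,H)=\sum_j(u'K)_j(h_j(\gamma_0),H_j(\gamma_0))$. Then $\Diag(H)=0$,
$|h|_\infty+\|H\|_{rc}\le C\|K\|\sum_jj^{-2}=O(\ln n)$, and the variance of the
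form is $nu'\Xi u$. Lemma~\ref{l2}(c), the Cram\'er--Wold device and \eqref{lin}
prove (a).

\medskip\noindent\textbf{Proof of (b).}
Let $\Sigma_0\in\cS_b$. With $(h,H)$ as above, \eqref{jac} gives
\[
1=u'KDu=n^{-1}\langle(h,H),\dot R(\gamma_0,u,\Sigma_0)\rangle\le C_bn^{-1/2}|(h,H)| .
\]
By Lemma~\ref{l2}(a), $u'\Xi u\ge|(h,H)|^2/(nb^2)\ge(bC_b)^{-2}$. Every subsequence
thus has a further subsequence on which $\Xi$ converges to a positive definite
matrix. Part (a) and $\hat\Xi-\Xi=o_p(1)$ now give \eqref{clt}.

\medskip\noindent\textbf{Proof of (c).}
If $K_0D=I$, then $(K_0-K)\Phi^{-1}K'=(K_0-K)D(D'\Phi D)^{-1}=0$. Hence
\[
\Xi\le K\Phi^{-1}K'\le K_0\Phi^{-1}K_0'=K_0\Omega K_0'+K_0K_0'/\ln n .
\]
For the ME, take $K_0=(-\Psi^{-1},0)$. \qed

\subsection{Proof of Theorem \ref{t3}}\label{b3}

Under (ii), every design satisfies Assumptions \ref{a4} and \ref{a5}(a), so
Theorem~\ref{t2} gives (iii). Clearly (iii) implies (i). Suppose that (ii) fails
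for some $b$ and some bounded sequence $\gamma_0$. We first find, along a
subsequence, bounded points $\gamma,\gamma_*\in\Gamma$ such that
\begin{equation}\label{two}
\sqrt n\,|\gamma-\gamma_*|\to\infty,\qquad d_b(\gamma,\gamma_*)\le C .
\end{equation}

If (G$_b$) fails, take $\gamma_*=\gamma_0$ and points $\gamma$ that witness the
failure. They are bounded because $|m(\gamma,\gamma_0)|\ge\sqrt n(c|\beta|-C)$.

If (L$_b$) fails, pass to a subsequence on which $\kappa_b(\gamma_0)\to0$, and let
$u$ attain the minimum in $\kappa_b(\gamma_0)$. Choose $\gamma_*$ within
$Cn^{-1/4}$ of $\gamma_0$ such that the ball of radius $n^{-1/4}$ around it lies
in $\Gamma$. Put $t_n=\min\{1/\kappa_b(\gamma_0),n^{1/4}\}\to\infty$ and
$\gamma=\gamma_*+t_nu/\sqrt n$. By Lemma~\ref{l1}(b),
\[
d_b(\gamma,\gamma_*)\le t_n\{\kappa_b(\gamma_0)+Cn^{-1/4}\}+Ct_n^2/\sqrt n\le C .
\]
This establishes \eqref{two} in both cases.

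Let $\Sigma\in\cS_b$ attain $d_b(\gamma,\gamma_*)$, and put
$\Lambda=\Diag(A\Sigma A')$. The eigenvalues of $A\Sigma A'$ lie in a fixed
compact subset of $(0,\infty)$, so $\Lambda\in\cS_{b'}$ for a fixed $b'$. Consider
the Gaussian designs $(\gamma_*,\Sigma)$ and $(\gamma,\Lambda)$, extended by fixed
values off the subsequence. The vector $V(\gamma)$ is a one-to-one function of
$Y$, and its laws in the two designs are $N(m,A\Sigma A')$ and $N(0,\Lambda)$. The
eigenvalues $x_i$ of $\Lambda^{-1/2}A\Sigma A'\Lambda^{-1/2}$ also lie in a fixed
compact subset of $(0,\infty)$. The Kullback--Leibler divergence between the two
laws is therefore
\[
\mathrm{KL}=\tfrac12m'\Lambda^{-1}m+\tfrac12\sum_i(x_i-1-\ln x_i)
\le C\bigl(|m|^2+\|A\Sigma A'-\Lambda\|_F^2\bigr)=Cd_b(\gamma,\gamma_*)^2 ,
\]
which is bounded. The two error probabilities of any test between these laws sum
to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{Tsy}. Under (i) and
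\eqref{two}, however, the test that selects whichever of $\gamma$ and $\gamma_*$
is closer to $\check\gamma$ has both error probabilities tending to zero. Hence
(i) fails. \qed

\section{Details of the identification conditions}

\subsection{Proof of Theorem \ref{t4}}\label{c1}

\begin{lemma}\label{l6}
Let $N$ be an $n\times n$ matrix with nonnegative elements, a zero diagonal and
$\|N\|_{rc}\le C$. For $|t|\le2\bar c$, $a\in\mathbb R$ and $\Sigma\in\cS_b$,
\[
\|e^{tN}-aI\|_F\ge c|t|\,\|N\|_F,\qquad
\|\off(e^{tN}\Sigma e^{tN'})\|_F\ge c_b|t|\,\|N\|_F .
\]
\end{lemma}

\begin{proof}
For $t\ge0$, the elements of $e^{tN}$ are at least those of $I+tN$, and so the
elements of $e^{tN}\Sigma e^{tN'}$ are at least those of $tN/b$. Both bounds
follow from the off-diagonal elements.

Let $t<0$, and let $2a_0>0$ be a uniform lower bound on $\smin(e^{tN})$. If
$|a|\le a_0$, then $\|e^{tN}-aI\|_F\ge a_0\sqrt n\ge c|t|\|N\|_F$. Otherwise,
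\[
\|e^{tN}-aI\|_F\ge2a_0\|I-ae^{|t|N}\|_F\ge2a_0^2|t|\,\|N\|_F .
\]
For the second bound, split $e^{tN}\Sigma e^{tN'}=\Lambda+O$ into its diagonal and
off-diagonal parts. Then $\Lambda\in\cS_{b'}$ for a fixed $b'$. Because $\Sigma$
is diagonal,
$\off(e^{|t|N}\Lambda e^{|t|N'})=-\off(e^{|t|N}Oe^{|t|N'})$. The left side has
Frobenius norm at least $|t|\|N\|_F/b'$, and the right side at most $C\|O\|_F$.
\end{proof}

\noindent\textbf{Proof of (a).}
Let $t=\lambda-\lambda_0$, and suppose that $|t|$ and $|\rho-\rho_0|$ are at most
$2\bar c$. We have $m(\gamma,\gamma_0)=e^{\rho M}(e^{tW}X\beta_0-X\beta)$ and
$A(\gamma,\gamma_0)=e^{\rho M}e^{tW}e^{-\rho_0M}$. By \eqref{mean} and
Assumption~\ref{a2},
\[
|m|\ge c\sqrt n|t|,\qquad|m|\ge\sqrt n(c|\beta-\beta_0|-C|t|).
\]
Since $\|A-e^{(\rho-\rho_0)M}\|\le C|t|$, Lemma~\ref{l6} gives
$\|P_b\|_F\ge\sqrt n(c_b|\rho-\rho_0|-C_b|t|)$. The three inequalities together
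give, with a smaller $c_b>0$,
\begin{equation}\label{lip}
d_b(\gamma,\gamma_0)\ge c_b\sqrt n\,|\gamma-\gamma_0| .
\end{equation}
This implies (G$_b^+$). Taking $\gamma=\gamma_0+\varepsilon u$ and letting
$\varepsilon\to0$ with $n$ fixed gives $\kappa_b(\gamma_0)\ge c_b$.

\medskip\noindent\textbf{Proof of (b).}
Let the first column be the random one. Put $W_t=\int_0^1We^{stW}\,ds$, so that
$tW_t=e^{tW}-I$, and let $F(t,\theta)=n^{-1}|W_tX\beta_0-X\theta|^2$. It suffices
to bound $F$ away from zero over $|t|\le2\bar c$ and $\theta\in\mathbb R^k$. By
Assumption~\ref{a2}, $F\ge1$ when $|\theta|$ exceeds some constant. We may
therefore restrict $(t,\theta)$ to a compact set, on which $F$ is uniformly
Lipschitz. Independence and Lemma~\ref{l6} give
\[
\E F(t,\theta)\ge cn^{-1}\|\beta_{01}W_t-\theta_1I\|_F^2\ge c'\beta_{01}^2\|W\|_F^2/n\ge c''>0,
\]
where the case $t=0$ follows by continuity. Changing one element of the random
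column changes $F$ by at most $C/n$. The bounded differences inequality
\citep{McD} then gives $\Pr(|F-\E F|>\varepsilon)\le2e^{-cn\varepsilon^2}$. A
finite net and the Borel--Cantelli lemma show that $F-\E F\to0$ uniformly on the
compact set, almost surely. \qed

\subsection{Verification of the examples}\label{c2}

\noindent\textbf{Example \ref{e1}.}
Here $\WW(\rho)=W$ and $Y=X+V$. Set $\beta=0$ and $\tau=\lambda+\rho$. The last two
elements of $S^*$ then both equal $-Y'e^{\tau W'}We^{\tau W}Y$, and the first is
$X'e^{\rho W'}e^{\tau W}Y$. The blocks of three units are independent and
identically distributed. Hence, in probability and uniformly on compact sets,
\[
n^{-1}Y'e^{\tau W'}We^{\tau W}Y\to\tfrac23(e^{2\tau}-e^{-\tau}),\qquad
n^{-1}X'e^{\rho W'}e^{\tau W}Y\to\tfrac13\tr(e^{\rho C_3'}e^{\tau C_3}).
\]
The first limit changes sign at zero, so w.p.a.1 the last two equations have a
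common root $\hat\tau=o_p(1)$. At $\tau=0$, the second limit is
$\{e^\rho+2e^{-\rho/2}\cos(\sqrt3\rho/2)\}/3$, which is positive at $\rho=-1.8$ and
negative at $\rho=-1.9$. So w.p.a.1 the first equation, at $\tau=\hat\tau$, has a
root $\hat\rho\in(-1.9,-1.8)$. The point $(0,\hat\tau-\hat\rho,\hat\rho)$ then
lies in $\Gamma$ and solves $S^*=0$.

\medskip\noindent\textbf{Example \ref{e2}.}
On pairs of the first two types, $A(\gamma,\gamma_0)$ equals
$e^{(\lambda-\lambda_0)W}$ and $e^{(\rho-\rho_0)M}$, respectively. Lemma~\ref{l6}
gives $\|P_b\|_F\ge c_b\sqrt n|\zeta-\zeta_0|$. Together with
$|m|\ge\sqrt n(c|\beta-\beta_0|-C|\lambda-\lambda_0|)$, this yields \eqref{lip}
for every bounded $\gamma_0$, and so statement (ii) holds.

At $\gamma_0=0$, \eqref{jac} shows that the last two rows of $\Psi$ vanish in the
$\beta$ column. Their other elements are $n^{-1}\tr\{(N_1+N_1')N_2\Sigma_0\}$ with
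$N_1,N_2\in\{W,M\}$. Summing over the four types, this $2\times2$ block is
\[
\frac18\left\{
\begin{pmatrix}4&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&4\end{pmatrix}
+\begin{pmatrix}4&12\\2&6\end{pmatrix}+\begin{pmatrix}6&2\\12&4\end{pmatrix}\right\}
=\frac18\begin{pmatrix}14&14\\14&14\end{pmatrix}.
\]
The difference of the two spatial scores thus has zero expected gradient at
$\gamma_0$. If a root-$n$ consistent root existed, \eqref{exp} would give
$n^{-1/2}V'(W-M)V=o_p(1)$. This contradicts Lemma~\ref{l2}(c), because the variance
of this quantity is a positive constant.

\medskip\noindent\textbf{Example \ref{e3}.}
Each pair of the first type contributes $2(u_\lambda^2\beta_0^2+u_\beta^2)$ to
$|a_u|^2$. Each pair of the second type contributes at least $8u_\rho^2/b^2$ to
$\|\off(B_u\Sigma+\Sigma B_u')\|_F^2$. Hence (L$_b$) always holds. The means on
pairs of the second type, and Lemma~\ref{l6} applied to the second and third
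types, give
\[
d_b(\gamma,\gamma_0)\ge c_b\bigl\{\sqrt n\,(|\beta-\beta_0|+|\rho-\rho_0|)+\sqrt{r_n}\,|\lambda-\lambda_0|\bigr\}.
\]
So (G$_b$) holds if $r_n\to\infty$. Now let $\lambda_0=-\pi$ and
$\gamma=(\beta_0,\pi,\rho_0)'$. The matrix $e^{2\pi W}$ is the identity except on
pairs of the third type. It follows that $d_b(\gamma,\gamma_0)\le C_b\sqrt{r_n}$,
$\bar\beta(\zeta)-\beta_0=O(r_n/n)$ and $\bar S^{c*}(\zeta)=O(r_n)$. Thus
(G$_b^+$) and (G$_M$) fail, and (G$_b$) fails unless $r_n\to\infty$.

\end{document}
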